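# A Counting Proof of the Haussler–Kearns–Schapire Bound on Learning Curves

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we give a short proof of the theorem of Haussler, Kearns and Schapire that bounds the probability of mistake of any consistent learning algorithm, and of the Bayes algorithm with an incorrect prior. The proof runs the algorithm on many training sequences and counts the labelings that its hypotheses produce. It uses no random permutation, union bound or tail estimate. It also gives a stronger conclusion: after $t$ examples, a consistent algorithm errs with probability at most $\min(\log_2 N_t,\ \ln N_{2t})/t$, where $N_m$ is the expected number of labelings of $m$ random instances by the concept class.

## 1 Introduction

Consider a learner that sees $t$ random instances labeled by an unknown concept from a class $\mathcal F$, selects a hypothesis in $\mathcal F$ that agrees with these labels, and uses it to classify one more instance. Let $N_m$ be the expected number of ways in which $\mathcal F$ labels $m$ random instances. Haussler, Kearns and Schapire [6, Theorem 3] proved that the learner errs with probability at most

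$$
B_t=\inf_{k\ge1}\left(\frac{\ln N_{t+k}+1}{k\ln(1+t/k)}+\frac1k\right). \tag{1}
$$

Their theorem also states that the Bayes algorithm with any nondegenerate prior errs with probability at most $2B_t$, and that $B_t\le(1+o(1))(d/t)\ln(t/d)$ when $\mathcal F$ has VC dimension $d$. This is the only result stated as a theorem in [6], and its proof fills the appendix there. We prove all of it. We do not revisit the information-gain inequalities or the bounds for correct priors that are derived in the body of that paper.

The original proof belongs to the double-sampling tradition of Vapnik and Chervonenkis [16, 1, 7]. It fixes $t+k$ instances and chooses the training set among them at random. It then bounds the hypergeometric probability that a labeling with many errors survives, takes a union bound over labelings, and sums the resulting tail above an optimized threshold. Finally, it obtains the leading constant 1 by making $k$ much larger than $t$.

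The tail sum can be replaced by the usual exponential moment bound for a maximum, but the random split, the survival estimate and the tuning of $k$ remain. A long second sample is also used by Massart [11], by Shawe-Taylor, Anthony and Biggs [13], and by Komlós, Pach and Woeginger [8]. The later refinements of Catoni [3] and of Leboeuf, LeBlanc and Marchand [9] again optimize its length.

A second approach measures the information that a hypothesis carries about which instances were used for training [15, 5, 4, 10]. For consistent algorithms, the argument of Steinke and Zakynthinou [15] is short, but its leading constant is $1/\ln 2\approx1.44$, so it does not give (1).

We argue in the opposite direction: an algorithm that errs often can be used to *produce* many labelings. Suppose its probability of mistake is $\epsilon$. Take $t$ random instances and a set $S$ of their positions, replace the instances in $S$ by fresh ones, and train. On the original instances, the hypothesis is right everywhere outside $S$, and with probability at least $\epsilon^{|S|}$ it is wrong everywhere in $S$. Different sets $S$ give different labelings, so

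$$
N_t\ \ge\ \sum_S\epsilon^{|S|}=(1+\epsilon)^t .
$$

Our proof is this count, with each position allowed to be replaced up to twice.

Several ingredients have precedents. Arrays with one training instance in each row are used in [3, 15, 5]. The observation that the mistakes of a consistent hypothesis reveal where it was not trained underlies [15, 4]. Campi and Garatti [2] sum moments over choices of the training set in their analysis of random convex programs. We have not found the count above, or Lemma 1 below, in earlier work.

## 2 Summary of results

Section 3 fixes notation. In Section 4 we prove the counting lemma and deduce two bounds on the probability of mistake, neither of which has a free parameter.

In Section 5 we obtain the theorem of [6] from these bounds, with both additive terms of (1) removed. The only combinatorial fact needed is Sauer's lemma. As in [6], it serves only to pass from $N_m$ to the VC dimension, and its standard proof is included in the appendix.

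In Section 6 we show that the count can be exact and record a confidence bound that follows from it. Section 7 concludes.

## 3 Notational conventions

Let $\mathcal F$ be a nonempty class of $\{0,1\}$-valued functions on an instance space $X$, and let $\mathcal D$ be a distribution on $X$. As in [6], we take the measurability of all events and random variables for granted. We write $\log$ for the base 2 logarithm, and $t\ge1$ for the number of training examples.

For $\mathbf x=(x_1,\dots,x_m)$, let $\Pi(\mathbf x)=\{(g(x_1),\dots,g(x_m)):g\in\mathcal F\}$ be the set of *labelings* of $\mathbf x$, and put

$$
N_m=\mathbf E_{\mathbf x\in\mathcal D^m}\big[\,|\Pi(\mathbf x)|\,\big].
$$

Adding an instance cannot reduce the number of labelings, so $1\le N_m\le N_{m+1}$. The *VC dimension* of $\mathcal F$ is the largest $d$ such that $|\Pi(\mathbf x)|=2^d$ for some $\mathbf x\in X^d$.

A *consistent algorithm* receives $t$ instances labeled by a target $f\in\mathcal F$ and outputs a hypothesis $h\in\mathcal F$ that agrees with $f$ on them. It may be randomized and may depend on the order of the examples. Its prediction on a new instance $x$ is $h(x)$.

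A prior $\mathcal P$ on $\mathcal F$ is *nondegenerate* if it gives positive probability to every labeling in $\Pi(\mathbf x)$, for every finite $\mathbf x$. Conditioning $\mathcal P$ on the training labels then defines a *posterior*. The *Gibbs algorithm* draws its hypothesis from the posterior, and is therefore consistent. The *Bayes algorithm* predicts the label with the larger posterior probability, breaking ties by a fair coin.

## 4 Bounding the mistake probability by counting labelings

Fix a target $f\in\mathcal F$ and a consistent algorithm. Let $h$ be its hypothesis after $t$ independent examples from $\mathcal D$, and let

$$
\rho=\mathbf{Pr}_{x\in\mathcal D}[h(x)\ne f(x)]
$$

be the error of $h$. Thus $\rho$ is a random variable in $[0,1]$, and $\mathbf E[\rho]$ is the probability of a mistake on the next instance.

**Lemma 1** *For every integer $b\ge1$,*

$$
\mathbf E\big[(1+\rho+\cdots+\rho^b)^t\big]\le N_{bt}.
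$$

**Proof:** Draw an array of independent instances $x_{i,j}$ from $\mathcal D$, with rows $1\le i\le t$ and columns $0\le j\le b$. For each $a\in\{0,\dots,b\}^t$, run the algorithm on $x_{1,a_1},\dots,x_{t,a_t}$, labeled by $f$, and call its hypothesis $h_a$. Say that $a$ is *marked* if $h_a$ disagrees with $f$ on every $x_{i,j}$ with $j<a_i$.

These $a_1+\cdots+a_t$ instances are independent of one another and of $h_a$. Hence $a$ is marked with probability $\mathbf E[\rho^{a_1+\cdots+a_t}]$. Summing over $a$, the expected number of marked vectors is $\mathbf E[(1+\rho+\cdots+\rho^b)^t]$.

Now let $a$ and $a'$ be distinct marked vectors, say with $a_i<a'_i$. On the instance $x_{i,a_i}$, the hypothesis $h_a$ is right because it was trained there, and $h_{a'}$ is wrong because $a'$ is marked. Since $a_i<b$, this instance lies in columns $0,\dots,b-1$. So distinct marked vectors give distinct labelings of the $bt$ instances in those columns, and their expected number is at most $N_{bt}$. □

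We need only $b=1$ and $b=2$. For $0\le u\le1$ we have $2^u\le1+u$ by convexity, and $e^u\le1+u+u^2$ because $\sum_{j\ge2}1/j!<1$. Lemma 1 therefore gives

$$
\mathbf E[2^{t\rho}]\le N_t
\qquad\text{and}\qquad
\mathbf E[e^{t\rho}]\le N_{2t}. \tag{2}
$$

By Jensen's inequality,

$$
\mathbf E[\rho]\le A_t,
\qquad\text{where}\qquad
A_t=\frac{\min(\log N_t,\ \ln N_{2t})}{t}. \tag{3}
$$

## 5 Bayesian learning and the VC dimension: arbitrary priors

To bring in the VC dimension we use Sauer's lemma [12, 14, 16]: if $\mathcal F$ has VC dimension $d$, then

$$
N_m\le(em/d)^d\qquad\text{for } m\ge d\ge1. \tag{4}
$$

The following statement contains Theorem 3 of [6].

**Theorem 2** *Let $\mathcal P$ be a nondegenerate prior on $\mathcal F$, and let the target $f$ be drawn from an arbitrary distribution $\mathcal Q$ on $\mathcal F$. Let $x_1,\dots,x_{t+1}$ be drawn from $\mathcal D$, independently of one another and of $f$. A learner is given the first $t$ labeled instances and must predict $f(x_{t+1})$.*

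*(i) Every consistent algorithm, including the Gibbs algorithm with prior $\mathcal P$, errs with probability at most $A_t$. The Bayes algorithm with prior $\mathcal P$ errs with probability at most $2A_t$.*

*(ii) For every $k\ge1$,*

$$
A_t\le\frac{\ln N_{t+k}}{k\ln(1+t/k)}.
$$

*In particular, $A_t\le B_t$.*

*(iii) If $\mathcal F$ has VC dimension $d$ with $1\le d\le t$, then*

$$
A_t\le\frac dt\ln\frac{2et}{d}.
$$

*Moreover, both $A_t$ and $B_t$ are at most $(1+o(1))(d/t)\ln(t/d)$ as $t/d\to\infty$.*

**Proof:** (i) Equation (3) holds for each target, so it holds on average over $\mathcal Q$. For the Bayes algorithm, fix the target and the instances, and let $p$ be the posterior probability of the wrong label for $x_{t+1}$. The Gibbs algorithm errs with probability $p$. The Bayes algorithm can err only if $p\ge1/2$, so it errs with probability at most $2p$. Now take expectations.

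(ii) If $k\ge t$, then $k\ln(1+t/k)\le t$, so

$$
A_t\,k\ln(1+t/k)\le A_t\,t\le\ln N_{2t}\le\ln N_{t+k}.
$$

If $k<t$, then $1+t/k\le2^{t/k}$, so

$$
A_t\,k\ln(1+t/k)\le A_t\,t\ln2\le\ln N_t\le\ln N_{t+k}.
$$

(iii) Substituting (4) with $m=2t$ into (3) gives both claims about $A_t$.

All the bounds on mistake probabilities are now proved. It remains only to estimate the expression $B_t$ itself, for which we use the same $k$ as [6]. Let $\alpha=t/d>1$ and $k=\lceil t\ln\alpha\rceil$. Then $t+k\le t(2+\ln\alpha)$, and $\ln(1+t/k)\ge t/(t+k)$ gives $1/(k\ln(1+t/k))\le1/t+1/k$. By (4) and $d\ge1$,

$$
B_t\le\frac dt\left[\Big(1+\frac1{\ln\alpha}\Big)\big(\ln\alpha+\ln(2+\ln\alpha)+2\big)+\frac1{\ln\alpha}\right]
=(1+o(1))\,\frac dt\ln\alpha .
$$

This completes the proof. □

When $\mathcal F$ is finite we have $N_{2t}\le|\mathcal F|$, so $A_t\le(\ln|\mathcal F|)/t$. This is Equation (25) of [6] without its additive term.

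## 6 Tightness and confidence bounds

For $b=1$, Lemma 1 can hold with equality for every $t$ and every value $u\in[0,1]$ of the error. Let $\mathcal D$ be uniform on $[0,1]$, let $\mathcal F$ consist of the Borel subsets of $[0,u]$, and let the target be the empty set. The algorithm that outputs $[0,u]$ with the negative training instances removed is consistent, and it has $\rho=u$. If $K$ of $t$ random instances fall in $[0,u]$, then almost surely they have $2^K$ labelings. Hence $N_t=\mathbf E[2^K]=(1+u)^t$.

The count also controls the probability of a large error. Applying Markov's inequality to the second bound in (2) gives, for every consistent algorithm and every target,

$$
\mathbf{Pr}[\rho\ge u]\le N_{2t}\,e^{-tu}. \tag{5}
$$

This is the familiar bound $|\mathcal F|e^{-tu}$ for finite classes, with $N_{2t}$ in place of $|\mathcal F|$ and no loss in the exponent. By comparison, the double-sampling bound of Blumer et al. [1] multiplies the maximum number of labelings of $2t$ instances by $2\cdot2^{-tu/2}$.

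## 7 Conclusions and future research

The theorem of Haussler, Kearns and Schapire follows from one application of linearity of expectation to an array with at most three columns, together with elementary inequalities. A long second sample is not needed for the leading constant 1, since the number of labelings of $2t$ instances already gives it. We mention two directions in which the count might be extended.

**Sampling without replacement.** Lemma 2 of [6], an intermediate step there, concerns a training set chosen from a fixed sequence of instances. Our argument uses independence, and it bypasses that lemma without reproving it.

**Inconsistent hypotheses.** Two marked vectors give different labelings because each hypothesis is right on all of its training instances. If a few training errors are allowed, several marked vectors may share a labeling, and the number that do so must be bounded.

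## Appendix

For completeness we prove Equation (4) by the standard induction. A set $V\subseteq\{0,1\}^m$ *shatters* a set of coordinates if every pattern on those coordinates occurs in $V$.

**Lemma 3** *Let $d\ge0$ and $0<z\le1$. If $V\subseteq\{0,1\}^m$ shatters no set of more than $d$ coordinates, then $|V|\le z^{-d}(1+z)^m$.*

**Proof:** If $m=0$ or $d=0$, then $|V|\le1$ and the claim holds. Otherwise, let $V'$ be the set of vectors in $\{0,1\}^{m-1}$ with at least one extension in $V$, and let $V''$ be the set of those with two. Then $|V|=|V'|+|V''|$.

A set shattered by $V'$ is shattered by $V$, so it has at most $d$ elements. A set shattered by $V''$, together with the last coordinate, is shattered by $V$, so it has at most $d-1$ elements. By induction on $m$,

$$
|V|\le(z^{-d}+z^{1-d})(1+z)^{m-1}=z^{-d}(1+z)^m,
$$

as claimed. □

Taking $V=\Pi(\mathbf x)$ and $z=d/m$ gives $|\Pi(\mathbf x)|\le(m/d)^d(1+d/m)^m\le(em/d)^d$ for every $\mathbf x\in X^m$, and (4) follows.
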